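\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Large Deviation Rate for Ellipsoid Fitting\\ Above the Threshold}
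\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p(m,d)$ be the probability that $m$ independent standard Gaussian points in $\R^d$ lie on a centered, possibly degenerate, ellipsoid. This probability is known to drop from $1$ to $0$ at $m\approx d^2/4$, and it vanishes once $m$ exceeds $N=d(d+1)/2$. We determine its exponential rate between these two values. For an explicit function $J$, we show that
\begin{enumerate}
\item uniformly for $N/2\le m\le N$, we have $\log p(m,d)=-N J(m/N)+O(d^{79/40}\log d)$;
\item in particular, the centered quadric through $N$ Gaussian points is an ellipsoid with probability $3^{-(1+o_d(1))d^2/4}$.
\end{enumerate}
When $m/N$ has a limit in $(1/2,1)$, we also find the limiting spectrum of the fitting matrices, up to scale, conditioned on their existence.
\end{abstract}

\tableofcontents

\section{Introduction}

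How likely is it that independent points $x_1,\dots,x_m\sim\mathcal N(0,I_d)$ lie on a common centered ellipsoid? Call a matrix $S\succeq0$ a \emph{fit} if $x_i^\top Sx_i=1$ for every $i\in[m]$, and put
\[
p(m,d)=\Pr[\text{a fit exists}],\qquad N=\frac{d(d+1)}2 .
\]
For $m>N$ the linear equations are almost surely inconsistent, so $p(m,d)=0$. Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW12,SPW13} conjectured that $p(m,d)$ already falls from $1-o_d(1)$ to $o_d(1)$ at $m\approx N/2\approx d^2/4$.

Fits were shown to exist with high probability for $m\le d^2/\operatorname{polylog}(d)$ in \cite{PTVW23,KD23}, and for $m\le cd^2$ in \cite{HKPX23,BMMP24,TW25}. Maillard and Kunisky \cite{MK24} derived the constant $1/4$ by the replica method, and Bandeira and Maillard \cite{BM25} proved it for approximate fits of bounded spectral norm.

Three independent papers settled the conjecture in August 2026. De la Cerda, Potechin, Tulsiani and Xu \cite{CPTX26} constructed primal and dual witnesses. They obtained $p(m,d)=1-o_d(1)$ for $m\le(1-\eps)d^2/4$ and $p(m,d)=o_d(1)$ for $m\ge(1+\eps)d^2/4$, with $\eps=1/\operatorname{poly}(\log\log d)$. Misiakiewicz and Wen \cite{MW26} proved the conjecture by Gaussian comparison. Their refutation uses concentration estimates of the form $e^{-cd^2}$, with an unspecified constant. Koehler and Sohn \cite{KS26} found the threshold for independent subgaussian coordinates with a common fourth moment, as well as the typical fitting error above it.

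These theorems describe a typical sample. For $N/2<m\le N$ a fit is still possible, and they do not determine how rare it is. To our knowledge, no matching upper and lower bounds on the exponent have been published.

\paragraph{Our Results}
We replace the bound $o_d(1)$ above the threshold by the exact exponential rate. For $0<\psi<\pi$ and $1/2\le\gamma\le1$, define
\begin{equation}\label{eq:J}
\kappa(\psi)=\frac{\sin\psi-\psi\cos\psi}{\sin^3\psi},\qquad
J(\gamma)=-\frac12\inf_{0<\psi\le\pi/2}\Bigl\{\gamma\log\kappa(\psi)+(1-\gamma)\log\kappa(\pi-\psi)\Bigr\}.
\end{equation}
The function $J$ is continuous, vanishes at $1/2$, and is positive on $(1/2,1]$. In the next two theorems, $C$ is an absolute constant and $d$ is sufficiently large.

\begin{theorem}[Rate on the positive side]\label{thm:lower}
For every integer $m$ with $N/2\le m\le N$,
\[
p(m,d)\ge\exp\bigl(-NJ(m/N)-Cd^{79/40}\log d\bigr).
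\]
\end{theorem}

\begin{theorem}[Rate on the negative side]\label{thm:upper}
For every integer $m$ with $N/2\le m\le N$,
\[
p(m,d)\le\exp\bigl(-NJ(m/N)+Cd^{79/40}\log d\bigr).
\]
\end{theorem}

Both theorems concern exact fits, with no restriction on their spectrum. Theorem~\ref{thm:upper} implies the negative side of the main result of \cite{CPTX26}, and Theorem~\ref{thm:lower} shows that its leading term is optimal. The rate has a closed form at the two ends of the range.

\begin{corollary}[The two ends]\label{cor:ends}
We have $p(N,d)=3^{-(1+o_d(1))d^2/4}$. If $m=(1+\eps)N/2$, where $\eps\to0$ and $\eps\, d^{1/80}/\sqrt{\log d}\to\infty$, then
\[
\log p(m,d)=-(1+o_d(1))\,\frac{\pi^2}{8(16-\pi^2)}\,\eps^2d^2 .
\]
\end{corollary}

The first exponent equals the one found by Dean and Majumdar \cite{DM06} for the probability that a GOE matrix is positive definite.

We can also describe the rare fits. For $\gamma\in(1/2,1)$, the infimum in \eqref{eq:J} is attained at a unique angle $\psi_\gamma$. Let $\omega$ and $\Theta$ be independent and uniform on $[0,1]$ and $[0,\pi]$. Let $\nu_\gamma$ be the law of $\sqrt\omega\,(\cos\Theta+\cos\psi_\gamma)_+$, rescaled to have second moment $1$. It has an atom of mass $\psi_\gamma/\pi$ at zero.

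\begin{theorem}[Spectrum of a rare fit]\label{thm:shape}
Fix $\gamma\in(1/2,1)$ and $\eps\in(0,1)$, and suppose that $m/N\to\gamma$. There is $c=c(\gamma,\eps)>0$ such that the following holds for large $d$. Conditioned on the existence of a fit, with probability at least $1-e^{-cd^2}$, every fit has a positive multiple whose empirical spectral distribution is within $\eps$ of $\nu_\gamma$ in bounded-Lipschitz distance.
\end{theorem}

As $\gamma\downarrow1/2$, the law $\nu_\gamma$ tends to an equal mixture of an atom at zero and a quarter circle. This is the shape predicted at the threshold in \cite{MK24}.

\begin{remark}
We have not optimized the exponent $79/40$. We prove nothing new for $m<N/2$ or for non-Gaussian points.
\end{remark}

\paragraph{Closest Earlier Work}
The comparison of $x_ix_i^\top$ with a Gaussian matrix through a free energy comes from \cite{BM25}. The idea of conditioning on the top eigenspace of a fit, and comparing only the remainder, is due to \cite{MW26}. Stojnic \cite{Sto16} used an exponential form of Gordon's inequality to obtain exact large deviation rates for $\ell_1$ minimization with Gaussian measurements. The intrinsic volumes of the semidefinite cone, which govern the Gaussian model, were studied in \cite{AB12,MT14}. In particular, the constant $16/\pi^2-1$ appears in the variance computation of \cite{MT14}. Our two main additions are a comparison that remains accurate for events of probability $e^{-\Theta(d^2)}$, and a way to pass from approximate to exact fits on such events.

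\paragraph{Roadmap}
Section~\ref{sec:overview} explains the strategy and states the main tools. Section~\ref{sec:refutation} gives the estimates for the negative side. Section~\ref{sec:comparison} proves the comparison, and Section~\ref{sec:tilted} analyzes the Gaussian model. Section~\ref{sec:exact} produces exact fits and completes the proofs of the theorems. Some calculus is deferred to Appendix~\ref{app:rate}.

\paragraph{Notation}
The dimension $d$ is always sufficiently large. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ are absolute.
\begin{enumerate}
\item Symmetric matrices carry the inner product $\ip XY=\Tr(XY)$, the Frobenius norm $\|\cdot\|_F$ and the spectral norm $\spn\cdot$. A \emph{unit} matrix has Frobenius norm $1$. We write $X=X_+-X_-$ for the decomposition into positive and negative parts.
\item $G,G_1,G_2,\dots$ are independent standard Gaussian vectors in this $N$-dimensional space. The matrices $A_i=(x_ix_i^\top-I_d)/\sqrt2$ have the same mean and covariance as $G$, and
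\[
x_i^\top Sx_i=\Tr S+\sqrt2\,\ip{A_i}S .
\]
\item The parameters are
\[
\delta=d^{-1/40},\qquad\lambda=\delta^{-11},\qquad\Err=\delta N\log d=O(d^{79/40}\log d).
\]
\item Given $t\ge0$, we always write $\theta=e^t$ and $\xi=(1-\theta^{-2})/2$.
\item A net of a set is always chosen inside that set.
\end{enumerate}

\section{Technical Overview}\label{sec:overview}

\subsection{Where the Rate Comes From}

If we replace each $A_i$ by $G_i$, the problem essentially asks whether a uniformly random subspace of codimension $m$ meets the semidefinite cone. Conic integral geometry answers such questions.

\begin{fact}[Steiner and Crofton formulas; {\cite{MT14}, \cite[Section 5]{ALMT14}}]\label{fact:conic}
Let $K$ be a closed convex cone of symmetric matrices that is not a subspace, and let $\Pi_K$ be the projection onto $K$. There is a random variable $Y_K\in\{0,\dots,N\}$, whose law is given by the intrinsic volumes of $K$, such that
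\begin{enumerate}
\item $\|\Pi_KG\|_F^2$ has the law of a chi-square variable with $Y_K$ degrees of freedom, and hence $\E\exp(\xi\|\Pi_KG\|_F^2)=\E e^{tY_K}$;
\item a uniformly random subspace of codimension $n$ contains a nonzero point of $K$ with probability at least $\Pr[Y_K>n]$.
\end{enumerate}
\end{fact}

The second item combines the Crofton formula with the interlacing inequality of \cite{ALMT14}. For the semidefinite cone, the first item leads to
\[
\Phi(t)=\E\exp\bigl(\xi\|G_+\|_F^2\bigr),
\]
and shows that $\log\Phi$ is convex in $t$.

To describe the limit of $N^{-1}\log\Phi$, differentiate the identity $\int_0^\infty(\cosh v+\cos\psi)^{-1}dv=\psi/\sin\psi$. This gives
\begin{equation}\label{eq:kappa}
\kappa(\psi)=\int_0^\infty\frac{dv}{(\cosh v+\cos\psi)^2}.
\end{equation}
So $\kappa'>0$ on $(0,\pi)$. Also $\kappa(0+)=1/3$, $\kappa(\pi/2)=1$ and $\kappa(\pi-)=\infty$.

\begin{definition}[The function $\Lambda$]\label{def:Lambda}
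For $t\ge0$, let $\psi\in(0,\pi/2]$ be the unique solution of $\kappa(\pi-\psi)=\theta^2\kappa(\psi)$, and put $\Lambda(t)=\frac12\log\kappa(\pi-\psi)$.
\end{definition}

In these terms, \eqref{eq:J} reads $J(\gamma)=\sup_{t\ge0}\{\gamma t-\Lambda(t)\}$.

\begin{lemma}[Free energy]\label{lem:free}
For $0\le t\le\log d$, we have $\log\Phi(t)=N\Lambda(t)+O(d\log d)$.
\end{lemma}

\begin{lemma}[Properties of the rate]\label{lem:rate}
The function $\Lambda$ is analytic and strictly convex on $[0,\infty)$, with
\[
\Lambda(0)=0,\qquad\Lambda'(0)=\tfrac12,\qquad\Lambda''\le C,\qquad0<1-\Lambda'(t)\le Ce^{-4t/3}.
\]
The function $J$ is continuous and nondecreasing on $[1/2,1]$, and positive on $(1/2,1]$. It satisfies
\[
J(1)=\tfrac12\log3<1,\qquad J\bigl(\tfrac12+h\bigr)=\frac{\pi^2h^2}{16-\pi^2}+O(h^3),
\]
and
\begin{equation}\label{eq:truncate}
J(\gamma)\le\max_{0\le t\le\log(1/\delta)}\{\gamma t-\Lambda(t)\}+C\delta .
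\end{equation}
\end{lemma}

Since $J<1$, events of probability $O(e^{-2N})$ are negligible in all of our estimates.

\subsection{Comparing Exponentially Small Probabilities}

Universality arguments usually compare the expected logarithms of two partition functions. This does not detect rare events, so we compare their $\delta$-th moments instead. Each constraint then costs a factor close to $1$.

Let $T$ be a nonempty finite set of unit matrices, and let $b\in\R^n$. For $\bX=(X_1,\dots,X_n)$ and $\cI\subseteq[n]$, define the residual
\[
R_\cI(\bX)=\min_{S\in T}\Bigl(\sum_{i\in\cI}(\ip{X_i}S+b_i)^2\Bigr)^{1/2},\qquad R=R_{[n]}.
\]
Write $\bA=(A_1,\dots,A_n)$ and $\bG=(G_1,\dots,G_n)$.

\begin{proposition}[Comparison]\label{prop:compare}
Suppose that $\spn S\le\rho$ for all $S\in T$. Put $\eta=C\rho\,\delta^{-13}$, with $C$ a sufficiently large absolute constant.
\begin{enumerate}
\item For every $b$,
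\[
\E e^{-\lambda R(\bA)^2/2}\le|T|^\delta\sum_{\cI\subseteq[n]}\eta^{n-|\cI|}\,\E e^{-\lambda R_\cI(\bG)^2/2}.
\]
\item If $b=0$ and $\eta\sqrt{1+\lambda}\le1$, then
\[
\E e^{-\lambda R(\bA)^2/2}\ge|T|^{-\delta}\bigl(1-\eta\sqrt{1+\lambda}\bigr)^n\,\E e^{-\lambda R(\bG)^2/2}.
\]
\end{enumerate}
\end{proposition}

Our sets $T$ are nets of inverse polynomial precision, so $|T|^\delta=e^{O(\Err)}$. The first item holds for every offset $b$, which lets us absorb the large eigenvalues of a fit into $b$.

\subsection{Exact Fits by Moving the Points}

The second item of Proposition~\ref{prop:compare} yields only an approximate fit. Below the threshold, one can correct such a fit using an interpolation estimate that holds with high probability, as in \cite{KS26}. This is not enough on an event of probability $e^{-\Theta(d^2)}$. For example, two sample points are within distance $d^{-10}$ of each other with probability at least $e^{-O(d\log d)}$, which is far larger.

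We therefore fix the directions of the points and change their lengths. After $O(\delta N)$ points are discarded, a list of $e^{O(\delta N)}$ small adjustments of the lengths suffices to turn every approximate fit into an exact one. Each adjustment changes the density of the lengths by a factor $e^{O(\delta N)}$. The missing points are then added one at a time, at a cost of $d^{-4}$ each. This last step is what allows us to reach $m=N$.

\section{Refutation at the Optimal Rate}\label{sec:refutation}

In this section, $N/2\le m\le N$ and $\rho=\delta^{15}$. For a nonempty finite set $T$ of unit matrices, define
\[
w_T(G)=\max\Bigl\{0,\max_{S\in T}\ip GS\Bigr\},\qquad\Phi_T(t)=\E\exp\bigl(\xi\,w_T(G)^2\bigr).
\]
If every matrix in $T$ is positive semidefinite, then $w_T(G)\le\|G_+\|_F$, and so $\Phi_T\le\Phi$.

\subsection{The Bound for a Fixed Offset}

\begin{fact}[Gordon's inequality {\cite[Lemma 3.1]{Gor88}}]\label{fact:gordon}
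Let $z\sim\mathcal N(0,1)$, $h\sim\mathcal N(0,I_n)$, $G$ and $\bG$ be independent. Then
\[
\min_{S\in T}\max_{\|y\|=1}\Bigl\{\sum_iy_i(\ip{G_i}S+b_i)+z\Bigr\}
\quad\text{stochastically dominates}\quad
\min_{S\in T}\max_{\|y\|=1}\bigl\{\ip y{h+b}-\ip GS\bigr\}.
\]
In particular, $R(\bG)+z$ stochastically dominates $\|h+b\|-w_T(G)$.
\end{fact}

\begin{lemma}[Gaussian constraints]\label{lem:gordon}
For $n\le N$, $b\in\R^n$ and $0\le t\le\log(1/\delta)$,
\[
\E e^{-\lambda R(\bG)^2/2}\le\Phi_T(t)\,e^{-tn+C\delta N}.
\]
\end{lemma}

\begin{proof}
Since $\Phi_T\ge1$, we may assume that $t,n>0$. Put $a=2\xi\theta\sqrt n$. Anderson's inequality gives $\E e^{-a\|h+b\|}\le\E e^{-a\|h\|}$, so Fact~\ref{fact:gordon} yields
\[
\E e^{-aR(\bG)}\le e^{-a^2/2}\;\E e^{aw_T(G)}\;\E e^{-a\|h\|}.
\]
From $aw\le\xi w^2+a^2/(4\xi)$ we get $\E e^{aw_T(G)}\le e^{\xi\theta^2n}\Phi_T(t)$. The substitution $h\mapsto h/\theta$ gives
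\[
\E e^{-a\|h\|}=\theta^{-n}e^{-\xi n}\,\E e^{\xi Y^2},\qquad Y=\|h\|-\sqrt n .
\]
The variable $Y$ is $1$-Lipschitz in $h$ and $|\E Y|\le1$, so $\E e^{sY}\le e^{|s|+s^2/2}$ for all real $s$. Hence
\[
\E e^{\xi Y^2}=\E e^{\sqrt{2\xi}\,zY}\le\E e^{|z|+\xi z^2}=\theta\,\E e^{\theta|z|}\le2\theta e^{\theta^2/2}.
\]
The remaining exponents cancel, since
\[
-\frac{a^2}2+\xi\theta^2n-\xi n=\xi n\bigl(\theta^2(1-2\xi)-1\bigr)=0 .
\]
Thus $\E e^{-aR(\bG)}\le2\theta e^{\theta^2/2}\,\Phi_T(t)\,\theta^{-n}$. To finish, use $-\lambda R^2/2\le-aR+a^2/(2\lambda)$, together with $\theta\le1/\delta$ and $a^2/\lambda\le\delta^9N$.
\end{proof}

\begin{corollary}[Rank-one constraints]\label{cor:offset}
Suppose that $\log|T|=O(N\log d)$ and that $\spn S\le2\rho$ on $T$. For $n=m$, every $b\in\R^m$ and $0\le t\le\log(1/\delta)$,
\[
\Pr[R(\bA)\le1]\le\Phi_T(t)\,e^{-tm+O(\Err)}.
\]
\end{corollary}

\begin{proof}
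Apply Markov's inequality, the first item of Proposition~\ref{prop:compare} with $\eta=O(\delta^2)$, and Lemma~\ref{lem:gordon} for each subset $\cI$. The probability is at most
\[
e^{\lambda/2}\,|T|^\delta\,\Phi_T(t)\,e^{C\delta N}(\theta^{-1}+\eta)^m .
\]
Now $\theta\eta=O(\delta)$ and $\lambda\le\delta N$.
\end{proof}

\subsection{Removing the Large Eigenvalues}

Put $r=\lceil20\rho^{-2}\log d\rceil=O(d^{3/4}\log d)$.

\begin{definition}[Heads and bulks]
For each $0\le j\le r$, fix a minimal $d^{-20}$-net, in spectral norm, of the $d\times j$ matrices with orthonormal columns. A \emph{head} is a triple $(U,D,\alpha)$, where $U$ lies in one of these nets, $D\succeq0$ is a $j\times j$ diagonal matrix, and $\alpha$ and the entries of $D$ lie in $d^{-20}\mathbb Z\cap[-d^{15},d^{15}]$. Its \emph{offset} is the vector $b$ with
\[
b_i=(x_i^\top UDU^\top x_i-\alpha)/\sqrt2 .
\]
A \emph{bulk} for $U$ is a unit matrix $B\succeq0$ with $BU=0$ and $\spn B\le2\rho$. Let $T_U$ be a minimal $d^{-20}$-net of the bulks for $U$, in Frobenius norm.
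\end{definition}

By volume bounds, there are at most $e^{O(rd\log d)}\le e^{\delta N}$ heads, and $\log|T_U|=O(N\log d)$.

\begin{lemma}[Decomposition of a fit]\label{lem:decompose}
Outside an event of probability at most $2e^{-2N}$, the following holds. For every fit $S$ there are a head $(U,D,\alpha)$, with offset $b$, and a matrix $B\in T_U$ such that
\begin{equation}\label{eq:near}
\sum_{i=1}^m(\ip{A_i}B+b_i)^2\le1 .
\end{equation}
Moreover, the spectral distribution of $\sqrt d\,B$ is within $O(r/d)$ of that of a positive multiple of $S$, in bounded-Lipschitz distance.
\end{lemma}

\begin{proof}
Assume that $\|x_i\|^2\le d^4$ for all $i$. This fails with probability at most $e^{-d^3}$. Rescale $S$ to be a unit matrix, so that the values $x_i^\top Sx_i$ all equal some $\alpha_0\in(0,d^4]$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$, and put $\tau_j=(\sum_{k>j}s_k^2)^{1/2}$. Let $j\ge0$ be the first index for which $\tau_j\le d^{-10}$ or $s_{j+1}\le\rho\tau_j$. For $k<j$ we have $\tau_{k+1}^2\le(1-\rho^2)\tau_k^2$, so $j\le r$.

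\medskip\noindent\textbf{Case 1: $\tau_j\le d^{-10}$.}
Round $\alpha_0$ and the top $j$ eigenvalues and eigenvectors of $S$. This gives a head with $\|D\|_F\ge1/2$ and
\[
|x_i^\top UDU^\top x_i-\alpha|\le d^{-5}\qquad\text{for all }i .
\]
Fix any head with $\|D\|_F\ge1/2$. Some entry of $D$ is at least $1/(2\sqrt d)$. Given the other coordinates of $U^\top x_i$, the $i$-th inequality confines the square of a standard Gaussian to an interval of length $4d^{-9/2}$. This has probability at most $1/d$. By independence and a union bound, Case 1 occurs for some fit with probability at most $e^{\delta N}d^{-m}\le e^{-2N}$.

\medskip\noindent\textbf{Case 2: $\tau_j>d^{-10}$ and $s_{j+1}\le\rho\tau_j$.}
Write $S/\tau_j=U_0D_0U_0^\top+B_0$, where the first term contains the top $j$ eigenvalues. Then $\spn{D_0}\le d^{10}$, and $B_0\succeq0$ is a unit matrix with $B_0U_0=0$ and $\spn{B_0}\le\rho$. The fitting equations become
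\[
x_i^\top U_0D_0U_0^\top x_i+\sqrt2\,\ip{A_i}{B_0}=\alpha_0/\tau_j-\Tr B_0 .
\]
Round $U_0$, $D_0$ and the right side to a head $(U,D,\alpha)$. Then $\spn{UDU^\top-U_0D_0U_0^\top}\le3d^{-10}$.

Let $P=I_d-UU^\top$. The matrix $PB_0P/\|PB_0P\|_F$ is a bulk for $U$, at Frobenius distance $O(d^{-20})$ from $B_0$. So some $B\in T_U$ has $\|B-B_0\|_F=O(d^{-20})$. These changes alter each equation by $O(d^{-6})$, which proves \eqref{eq:near}.

For unit matrices $B,B'$, the Hoffman--Wielandt inequality bounds the distance between the spectral distributions of $\sqrt d\,B$ and $\sqrt d\,B'$ by $\|B-B'\|_F$. The matrices $S/\tau_j$ and $B_0$ share all but at most $r$ eigenvalues. The last assertion follows.
\end{proof}

\begin{proposition}[Union bound over heads]\label{prop:heads}
For each $U$, let $T'_U\subseteq T_U$ be a deterministic subset, and let $0\le t\le\log(1/\delta)$. The probability that \eqref{eq:near} holds for some head and some $B\in T'_U$ is at most
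\[
e^{-tm+O(\Err)}\max_{U:\,T'_U\ne\emptyset}\Phi_{T'_U}(t).
\]
\end{proposition}

\begin{proof}
Fix a head. Its offset depends only on the vectors $U^\top x_i$. For $B\in T_U$, the values $\ip{A_i}B$ depend only on the vectors $(I_d-UU^\top)x_i$. The two families are independent, so we may condition on the offset and apply Corollary~\ref{cor:offset}. Then sum over the heads.
\end{proof}

\section{Comparison Primitive for a Single Constraint}\label{sec:comparison}

In this section, $\beta=\lambda/\delta=\delta^{-12}$. We use Gaussian integration by parts for quadratic forms, as in the Malliavin--Stein method \cite{NP12}.

\begin{lemma}[Replacing one constraint]\label{lem:one}
Let $\nu$ be a probability measure on a finite set of unit matrices of spectral norm at most $\rho$. Let $b\in\R$, and put
\[
W(X)=\sum_S\nu_S\exp\bigl(-\beta(\ip XS+b)^2/2\bigr).
\]
Then $|\E W(A_1)^\delta-\E W(G)^\delta|\le C\beta\rho/\delta$.
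\end{lemma}

\begin{proof}
Write $x=x_1$ and $X_s=\sqrt s\,A_1+\sqrt{1-s}\,G$. Regard $f=W^\delta$ as a function of the coordinates $u_S=\ip{X_s}S+b$. Its derivatives grow at most polynomially. For smooth $F$ with polynomially bounded derivatives,
\[
\E\bigl[(x^\top Sx-\Tr S)F(x)\bigr]=\E\ip{Sx}{\nabla F(x)} .
\]
Apply this identity, with $\nabla_xu_{S'}=\sqrt{2s}\,S'x$, and integrate by parts in $G$. For $0<s<1$ we obtain
\begin{equation}\label{eq:derivative}
\frac d{ds}\E f=\frac12\,\E\sum_{S,S'}\mathsf D(S,S')\,\partial_S\partial_{S'}f,
\qquad\mathsf D(S,S')=x^\top SS'x-\Tr(SS').
\end{equation}

Let $\pi_S=\nu_Se^{-\beta u_S^2/2}/W$, and let $[\,\cdot\,]_\pi$ denote the average over independent $S,S'\sim\pi$. Direct differentiation gives
\[
\partial_S\partial_{S'}f=\delta\beta f\,\bigl\{(\delta-1)\beta u_Su_{S'}\pi_S\pi_{S'}+\mathbf 1_{S=S'}(\beta u_S^2-1)\pi_S\bigr\}.
\]
By Cauchy--Schwarz, the sum in \eqref{eq:derivative} is bounded in absolute value by
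\begin{equation}\label{eq:CS}
C\delta\beta f\cdot\bigl[(1+\beta u_S^2)^2\bigr]_\pi^{1/2}\cdot\bigl[\mathsf D(S,S')^2+\mathsf D(S,S)^2\bigr]_\pi^{1/2}.
\end{equation}

The measure $\pi$ depends on $x$, and we control this dependence through $\ell=\log(1/W)\ge0$. Since $\log^2$ is concave on $[e,\infty)$, every $Y\ge0$ satisfies
\begin{equation}\label{eq:logmoment}
\bigl[(1+Y)^2\bigr]_\pi^{1/2}\le1+\log\,[e^Y]_\pi .
\end{equation}
For $Y=\beta u_S^2/2$ we have $[e^Y]_\pi=1/W$. So the first square root in \eqref{eq:CS} is at most $2(1+\ell)$.

Next, $\mathsf D(S,S')$ is a centered Gaussian quadratic form, and $\|SS'\|_F\le\rho$. Hence $\E e^{|\mathsf D(S,S')|/(C_0\rho)}\le2$ for an absolute constant $C_0$. The variable
\[
\Xi=\sum_{S,S'}\nu_S\nu_{S'}e^{|\mathsf D(S,S')|/(C_0\rho)}+\sum_S\nu_Se^{|\mathsf D(S,S)|/(C_0\rho)}
\]
therefore satisfies $\Xi\ge1$ and $\E\Xi\le4$. We have $\pi_S\le\nu_S/W$ and $W\le1$. By \eqref{eq:logmoment}, the second square root in \eqref{eq:CS} is at most $C\rho(1+2\ell+\log\Xi)$.

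Finally, $f=e^{-\delta\ell}$, so $f\cdot(1+\ell)^2\le C\delta^{-2}$. Thus \eqref{eq:CS} is at most $C(\beta\rho/\delta)(1+\log\Xi)$. Take expectations and integrate over $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Define
\[
Z_\cI(\bX)=\sum_{S\in T}\exp\Bigl(-\frac\beta2\sum_{i\in\cI}(\ip{X_i}S+b_i)^2\Bigr).
\]
Since $\delta\beta=\lambda$,
\begin{equation}\label{eq:sandwich}
e^{-\lambda R_\cI^2/2}\le Z_\cI^\delta\le|T|^\delta e^{-\lambda R_\cI^2/2}.
\end{equation}
For $i\in\cI$, we can write $Z_\cI=Z_{\cI\setminus\{i\}}\,W(X_i)$. Here $W$ is as in Lemma~\ref{lem:one}, with a measure $\nu$ that does not depend on $X_i$. So replacing $A_i$ by $G_i$ changes $\E Z_\cI^\delta$ by at most $\eta\,\E Z_{\cI\setminus\{i\}}^\delta$. Doing this for $i=1,\dots,n$ in turn, in every term that arises, gives
\[
\E Z_{[n]}(\bA)^\delta\le\sum_{\cI\subseteq[n]}\eta^{n-|\cI|}\,\E Z_\cI(\bG)^\delta .
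\]
With \eqref{eq:sandwich}, this proves the first item.

If $b=0$, concavity of $w\mapsto w^\delta$ gives
\[
\E W(G)^\delta\ge\sum_S\nu_S\,\E e^{-\lambda\ip GS^2/2}=(1+\lambda)^{-1/2}.
\]
Lemma~\ref{lem:one} then yields $\E W(A_i)^\delta\ge(1-\eta\sqrt{1+\lambda})\,\E W(G_i)^\delta$. Apply this $n$ times and use \eqref{eq:sandwich}.
\end{proof}

\section{Analysis of the Tilted Gaussian Matrix}\label{sec:tilted}

Let $\Pr_t$ be the law of $G$ reweighted by $\exp(\xi\|G_+\|_F^2)/\Phi(t)$, and let $\E_t$ be its expectation. Under $\Pr_t$, the eigenvalues of $G/\sqrt d$ have joint density
\[
\frac1{\mathcal Z_t}\prod_{i<j}|\zeta_i-\zeta_j|\;e^{-d\sum_iV(\zeta_i)},\qquad V(x)=\frac{x_+^2}{2\theta^2}+\frac{x_-^2}2 ,
\]
and $\Phi(t)=\mathcal Z_t/\mathcal Z_0$.

\subsection{The Equilibrium Measure and the Free Energy}

We write the equilibrium measure as an average of arcsine laws, a representation due to Buyarov and Rakhmanov \cite{BR99}. Let $\psi$ be as in Definition~\ref{def:Lambda}. Put
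\[
q=\sqrt{2\kappa(\pi-\psi)}\in[\sqrt2,\sqrt2\,\theta],\qquad\mu_t=\text{the law of }q\sqrt\omega\,(\cos\Theta+\cos\psi).
\]
Write
\[
H(z)=\int\log|z-y|\,d\mu_t(y),\qquad\Sigma(\mu)=\iint\log|z-y|\,d\mu(z)\,d\mu(y),\qquad\ell_t=\log\frac q2-\frac12 .
\]

\begin{lemma}[Equilibrium conditions]\label{lem:equilibrium}
We have $H\le\ell_t+V$ on $\R$, with equality on the support of $\mu_t$. Moreover,
\[
\Sigma(\mu_t)=\log\frac q2-\frac14,\qquad\int V\,d\mu_t=\frac14,\qquad|H(z)-H(z')|\le C|z-z'|^{1/2}\quad(z,z'\in\mathbb C).
\]
\end{lemma}

\begin{proof}
The support of $\mu_t$ is the interval $\mathsf I=q[\cos\psi-1,\cos\psi+1]$, which has $0$ in its interior. The arcsine law on $\mathsf I$ has logarithmic potential $\log(q/2)+g$, where $g\ge0$ is the Green function of $\mathsf I$. This function vanishes on $\mathsf I$ and satisfies $g(q(\cos\psi\pm\cosh v))=v$ for $v\ge0$. It also satisfies $|g(z)-g(z')|\le C(|z-z'|/q)^{1/2}$.

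Given $\omega$, the law $\mu_t$ is the arcsine law on $\sqrt\omega\,\mathsf I$. Therefore
\[
H(z)=\ell_t+\int_0^1g(z/\sqrt\omega)\,d\omega ,
\]
and the H\"older bound follows. For $x>0$, substitute $y=x/\sqrt\omega$, integrate by parts, and use \eqref{eq:kappa}:
\[
\int_0^\infty g(x/\sqrt\omega)\,d\omega=x^2\int_0^\infty\frac{g'(y)}{y^2}\,dy=\frac{\kappa(\psi)}{q^2}\,x^2=\frac{x^2}{2\theta^2}.
\]
For $x<0$, the same computation gives $\kappa(\pi-\psi)x^2/q^2=x^2/2$. Hence
\[
\ell_t+V(x)-H(x)=\int_1^\infty g(x/\sqrt\omega)\,d\omega ,
\]
which is nonnegative and vanishes on $\mathsf I$.

The intervals $\sqrt\omega\,\mathsf I$ are nested, and the potential of an arcsine law is constant on its own interval. For an independent copy $\omega'$ of $\omega$, it follows that
\[
\Sigma(\mu_t)=\E\log\bigl(q\sqrt{\max(\omega,\omega')}/2\bigr)=\log(q/2)-1/4 .
\]
Integrating $H=\ell_t+V$ against $\mu_t$ now gives $\int V\,d\mu_t=1/4$.
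\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
We show that, for $\theta\le d$,
\begin{equation}\label{eq:Zt}
\log\mathcal Z_t=d^2\Bigl(\frac12\log\frac q2-\frac38\Bigr)+O(d\log d).
\end{equation}
The lemma follows by subtracting the case $t=0$, since $\log(q/\sqrt2)=\Lambda(t)\in[0,\log d]$.

\medskip\noindent\textbf{Lower bound.}
Conditioning on $\omega$ shows that the differential entropy of $\mu_t$ is at least $-C$. Jensen's inequality with respect to $\mu_t^{\otimes d}$ gives
\[
\log\mathcal Z_t\ge\binom d2\Sigma(\mu_t)-d^2\int V\,d\mu_t-Cd .
\]
By Lemma~\ref{lem:equilibrium}, this is the lower bound in \eqref{eq:Zt}.

\medskip\noindent\textbf{Upper bound.}
Let $\mu'$ be the average of the uniform measures on the circles of radius $d^{-2}$ about $\zeta_1,\dots,\zeta_d$. By subharmonicity of the logarithm,
\[
d^2\,\Sigma(\mu')\ge2\sum_{i<j}\log|\zeta_i-\zeta_j|-2d\log d .
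\]
The logarithmic kernel is negative definite on differences of compactly supported probability measures of finite energy \cite[Lemma I.1.8]{ST97}. So $\Sigma(\mu')\le2\int H\,d\mu'-\Sigma(\mu_t)$. With the H\"older bound, we obtain
\[
\sum_{i<j}\log|\zeta_i-\zeta_j|\le d\sum_iH(\zeta_i)-\frac{d^2}2\Sigma(\mu_t)+O(d\log d).
\]
Since $H-\ell_t-V\le0$ and $e^{H(x)}\le|x|+2q$,
\[
\int_\R e^{d(H-\ell_t-V)}\le\int_\R e^{H-\ell_t-V}\le C\theta^2 .
\]
Thus $\log\mathcal Z_t\le d^2\ell_t-\frac{d^2}2\Sigma(\mu_t)+O(d\log d)$, which is the upper bound in \eqref{eq:Zt}.
\end{proof}

\subsection{Solutions of Small Spectral Norm}

The density of $\Pr_t$ is proportional to $\exp(-\|G\|_F^2/(2\theta^2)-\xi\|G_-\|_F^2)$. The function $\|G_-\|_F^2$ is convex, as it is the squared distance to the semidefinite cone. So $\Pr_t$ is $\theta^{-2}$-strongly log-concave. By the concentration inequality for such measures \cite{Led01}, every $1$-Lipschitz function $F$ satisfies
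\begin{equation}\label{eq:concentration}
{\Pr}_t\bigl[|F-\E_tF|\ge\theta s\bigr]\le2e^{-s^2/2}\qquad(s\ge0).
\end{equation}

\begin{lemma}[Restricting the cone]\label{lem:cone}
For all $t\ge0$, we have $\spn G\le C\theta\sqrt d$ with $\Pr_t$-probability $1-o_d(1)$. Moreover, there is an absolute constant $L\ge1$ such that the convex cone
\[
K=\{S\succeq0:\spn S\le L\Tr(S)/d\}
\]
satisfies $\Phi(t)/2\le\E e^{tY_K}\le\Phi(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The exponent in the density is homogeneous of degree two. Integration by parts therefore gives $\E_t[\theta^{-2}\|G_+\|_F^2+\|G_-\|_F^2]=N$, and so $\E_t\|G\|_F^2\le\theta^2N$. By orthogonal invariance, $\E_tG$ is a multiple of $I_d$. Hence $\spn{\E_tG}\le\theta\sqrt d$. Apply \eqref{eq:concentration} to $u^\top Gu$, for $u$ in a $1/4$-net of the unit sphere, to get the first assertion.

By convexity of $\log\Phi$ and the symmetry of $G$,
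\[
\theta^{-2}\,\E_t\|G_+\|_F^2=(\log\Phi)'(t)\ge(\log\Phi)'(0)=N/2 .
\]
By \eqref{eq:concentration}, $\|G_+\|_F^2\ge\theta^2N/4$ with $\Pr_t$-probability $1-o_d(1)$. When both events hold,
\[
\frac{\spn{G_+}}{\Tr G_+}\le\frac{\spn{G_+}^2}{\|G_+\|_F^2}\le\frac Ld
\]
for a suitable $L$, and then $\Pi_KG=G_+$. In all cases $\|\Pi_KG\|_F\le\|G_+\|_F$. Fact~\ref{fact:conic} now gives both inequalities.
\end{proof}

\begin{proposition}[Lower bound in the Gaussian model]\label{prop:gaussian}
Let $N/2\le n\le(1-2\delta)N$. With probability at least $e^{-NJ(n/N)-O(\Err)}$, some unit matrix in $K$ is orthogonal to $G_1,\dots,G_n$.
\end{proposition}

\begin{proof}
By Fact~\ref{fact:conic}, it suffices to bound $\Pr[Y_K>n]$ from below. Put $\gamma=n/N$, and choose $t$ with $\Lambda'(t)=\gamma+\delta$. Let $C_1\ge1$ be an upper bound for $\Lambda''$, and put $h=\delta/C_1$. Lemma~\ref{lem:rate} gives $t\ge h$ and $e^t\le C\delta^{-3/4}$. So Lemmas~\ref{lem:free} and~\ref{lem:cone} apply at $t$ and at $t\pm h$.

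Reweight the law of $Y_K$ by $e^{tY_K}$. Under the new law, Chernoff's bound with parameters $\pm h$ shows that $|Y_K-n-\delta N|\ge\delta N$ has probability at most
\[
2\exp\bigl(-h\delta N+C_1h^2N/2+O(d\log d)\bigr)\le\tfrac12 .
\]
Undoing the reweighting gives
\[
\Pr[Y_K>n]\ge\tfrac12\,e^{-t(n+2\delta N)}\,\E e^{tY_K}\ge e^{-N(\gamma t-\Lambda(t))-O(\Err)} .
\]
Finally, $\gamma t-\Lambda(t)\le J(\gamma)$.
\end{proof}

\section{Formal Analysis: From Approximate to Exact Fits}\label{sec:exact}

Fix $N/2\le m\le N$. Put
\[
n=\min\{m,\lfloor(1-2\delta)N\rfloor\},\qquad n'=n-\lceil(32L+2)\delta N\rceil .
\]
Then $m-n'=O(\delta N)$ and $J(n/N)\le J(m/N)$. In this section we scale the fitting equations as $x_i^\top Sx_i=d$. We use the two sets
\[
\cS=\{S:\Tr S=d,\ 0\preceq S\preceq LI_d\},\qquad
\cS'=\{S:\Tr S=d,\ \tfrac12\delta^3I_d\preceq S\preceq(L+1)I_d\}.
\]

\subsection{An Approximate Fit on a Regular Subsample}

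\begin{lemma}[Approximate fit]\label{lem:approx}
With probability at least $e^{-NJ(m/N)-O(\Err)}$, there is $S\in\cS$ whose errors $e_i=(x_i^\top Sx_i-d)/\sqrt d$ satisfy $\sum_{i\le n}e_i^2\le8L\delta^{11}N$.
\end{lemma}

\begin{proof}
Let $T$ be a minimal $d^{-10}$-net of the unit matrices in $K$, and let $b=0$. We have $\sum_{i\le n}\|G_i\|_F^2\le d^6$, except with probability at most $e^{-d^3}$. So Proposition~\ref{prop:gaussian} gives $R(\bG)\le d^{-7}$ with probability at least $e^{-NJ(m/N)-O(\Err)}$.

Every matrix in $T$ has spectral norm at most $L/\sqrt d=L\delta^{20}$. The second item of Proposition~\ref{prop:compare} thus applies with $\eta\sqrt{1+\lambda}=O(\delta^{3/2})$, and yields
\[
e^{-NJ(m/N)-O(\Err)}\le\E e^{-\lambda R(\bA)^2/2}\le\Pr\bigl[R(\bA)^2\le4N/\lambda\bigr]+e^{-2N}.
\]
A unit matrix $S\in K$ satisfies $1\le\spn S\Tr S\le L(\Tr S)^2/d$. Multiplying the minimizer in $R(\bA)$ by $d/\Tr S\le\sqrt{Ld}$ gives the required element of $\cS$.
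\end{proof}

We now separate directions from lengths. Put
\[
u_i=\frac{x_i}{\|x_i\|},\qquad w_i=u_iu_i^\top-\frac{I_d}d,\qquad y_i=\frac d{\|x_i\|^2},\qquad z_i=\sqrt d\,(y_i-1).
\]
The variables $z_i$ are independent of each other and of the directions. If $\Tr S=d$, then
\begin{equation}\label{eq:polar}
\sqrt d\,\ip{w_i}S=z_i+y_i\,\frac{x_i^\top Sx_i-d}{\sqrt d}.
\end{equation}
The density of $y_i$ is proportional to $y^{-d/2-1}e^{-d/(2y)}$. So the density $\varphi$ of $z_i$ satisfies
\begin{equation}\label{eq:score}
|(\log\varphi)'(z)|=\frac{|z/2+y/\sqrt d|}{y^2}\le C(1+|z|)\qquad\text{for }|z|\le\sqrt d/2,
\end{equation}
where $y=1+z/\sqrt d$.

For the first $n'$ points, define
\[
\cL(S)=\bigl(\sqrt d\,\ip{w_i}S\bigr)_{i\le n'},\qquad M=\bigl(\ip{w_i}{w_j}\bigr)_{i,j\le n'},\qquad z=(z_i)_{i\le n'},\qquad Q=[-\delta^5,\delta^5]^{n'}.
\]

\begin{lemma}[Regular subsample]\label{lem:regular}
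With probability at least $e^{-NJ(m/N)-O(\Err)}$, both of the following hold:
\begin{enumerate}
\item $M$ is invertible and $\Tr M^{-1}\le4N/\delta$;
\item $\|z\|_\infty\le1/\delta$ and $z\in\cL(\cS)+Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the event of Lemma~\ref{lem:approx}, we mark three kinds of indices in $[n]$.

First, mark $i$ if $|e_i|>\delta^5/2$. There are at most $32L\delta N$ such indices.

Second, mark $i$ if $|z_i|>1/\delta$. By the chi-square tail bound, each index is marked with probability at most $2e^{-c/\delta^2}$. So more than $\delta N$ are marked with probability at most $2^N(2e^{-c/\delta^2})^{\delta N}\le e^{-2N}$.

Third, start from the full list $w_1,\dots,w_n$. As long as some member is within distance $\sqrt\delta/2$ of the span of the other remaining members, mark it and delete it from the list.

To count these deletions, fix a span of at most $n-1$ traceless matrices. Its orthogonal complement among the traceless matrices has dimension $k\ge N-n\ge2\delta N$. Let $P$ be the projection onto this complement. The function $u_i\mapsto\|Pw_i\|_F$ is $2$-Lipschitz on the unit sphere, and
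\[
\E\|Pw_i\|_F^2=\frac{2k}{d(d+2)}\ge\delta .
\]
Concentration on the sphere gives $\Pr[\|Pw_i\|_F\le\sqrt\delta/2]\le2e^{-c\delta d}$.

Suppose that the first $j=\lceil\delta N\rceil$ deletions are $i_1,\dots,i_j$. Then each $w_{i_l}$ is within $\sqrt\delta/2$ of the span of $\{w_i:i\notin\{i_1,\dots,i_l\}\}$. For a fixed sequence, reveal the other points first, and then $w_{i_j},\dots,w_{i_1}$ in this order. Summing over sequences, we see that $j$ deletions occur with probability at most $(2Ne^{-c\delta d})^j\le e^{-2N}$.

Thus, with probability at least $e^{-NJ(m/N)-O(\Err)}$, some $n'$ indices are unmarked. The corresponding points satisfy the first item, because the $i$-th diagonal entry of an inverse Gram matrix is the inverse squared distance from $w_i$ to the span of the others. They satisfy the second item by \eqref{eq:polar}, because $y_i\le2$. By exchangeability, requiring these properties of the first $n'$ points costs a factor of at most $\binom n{n'}=e^{O(\Err)}$.
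\end{proof}

\subsection{Moving the Lengths}

Small traceless corrections of a matrix change its image under $\cL$ by an element of the symmetric convex set
\[
\cD=\{\cL(\Delta):\Tr\Delta=0,\ \spn\Delta\le\delta^3/4\}.
\]
The next lemma uses only a bound on $\Tr M^{-1}$. Its proof adapts the Gaussian packing argument for the dual Sudakov inequality \cite[Section 3.3]{LT91}.

\begin{lemma}[Covering the residuals]\label{lem:cover}
If $M$ is invertible and $\Tr M^{-1}\le4N/\delta$, then $Q$ is covered by at most $e^{C\delta N}$ sets of the form $v+2\cD$ with $v\in Q$.
\end{lemma}

\begin{proof}
Write $\mathsf g_\Gamma$ for the centered Gaussian measure with covariance $\Gamma$. Put $\sigma_0=\delta^3/12$ and $\sigma=\delta^4$. The traceless part $G^\circ$ of $G$ has $\spn{G^\circ}\le3\sqrt d$ with probability at least $1/2$. The vector $\cL(\sigma_0G^\circ/\sqrt d)$ has covariance $\sigma_0^2M$. Hence $\mathsf g_{\sigma_0^2M}(\cD)\ge1/2$.

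Let $\Gamma=(\sigma^{-2}I+\sigma_0^{-2}M^{-1})^{-1}$. Since $\Gamma\preceq\sigma_0^2M$, Anderson's inequality gives $\mathsf g_\Gamma(\cD)\ge1/2$. Since $\Gamma\preceq\sigma^2I$, a pointwise comparison of densities gives
\[
\mathsf g_{\sigma^2I}(\cD)\ge\frac12\det\Bigl(I+\frac{\sigma^2}{\sigma_0^2}M^{-1}\Bigr)^{-1/2}\ge\frac12\exp\bigl(-72\delta^2\Tr M^{-1}\bigr)\ge e^{-C\delta N}.
\]
By the symmetry of $\cD$, every $v\in Q$ then satisfies
\[
\mathsf g_{\sigma^2I}(v+\cD)\ge e^{-\|v\|^2/(2\sigma^2)}\,\mathsf g_{\sigma^2I}(\cD)\ge e^{-C\delta N}.
\]
So a maximal family of disjoint sets $v+\cD$ with $v\in Q$ has at most $e^{C\delta N}$ members. By maximality, the corresponding sets $v+2\cD$ cover $Q$.
\end{proof}

\begin{proposition}[Exact fit of most points]\label{prop:most}
With probability at least $e^{-NJ(m/N)-O(\Err)}$, some $S'\in\cS'$ satisfies $x_i^\top S'x_i=d$ for all $i\le n'$.
\end{proposition}

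\begin{proof}
Condition on directions that satisfy the first item of Lemma~\ref{lem:regular}. Let $p_u$ be the conditional probability of the second item. By Lemma~\ref{lem:cover}, there is $v\in Q$, depending only on the directions, such that the set
\[
E=[-1/\delta,1/\delta]^{n'}\cap\bigl(\cL(\cS)+v+2\cD\bigr)
\]
contains $z$ with conditional probability at least $e^{-C\delta N}p_u$.

Consider the affine map $z\mapsto z'=(1-\delta^3)(z-v)$. For $z\in E$, write $z-v=\cL(S+\Delta)$, where $S\in\cS$, $\Tr\Delta=0$ and $\spn\Delta\le\delta^3/2$. Since $\cL(I_d)=0$,
\[
z'=\cL(S'),\qquad S'=(1-\delta^3)(S+\Delta)+\delta^3I_d\in\cS' .
\]
On $E$, the map moves each coordinate by at most $2\delta^2$. By \eqref{eq:score}, the joint density at $z'$ is at least $e^{-C\delta N}$ times the joint density at $z$. The Jacobian of the map is $(1-\delta^3)^{n'}\ge e^{-\delta N}$.

Hence $z\in\cL(\cS')$ has conditional probability at least $e^{-C\delta N}p_u$. By \eqref{eq:polar}, this is the event in the statement. Average over the directions and apply Lemma~\ref{lem:regular}.
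\end{proof}

\subsection{Adding the Remaining Points}

For $k\le N$, let $F_k$ be the event that some symmetric matrix $S$ within Frobenius distance $kd^{-3}$ of $\cS'$ satisfies $x_i^\top Sx_i=d$ for all $i\le k$. Such a matrix is positive definite, because $Nd^{-3}\le1/d<\delta^3/2$.

\begin{lemma}[One more point]\label{lem:add}
For $k<N$, we have $\Pr[F_{k+1}]\ge d^{-4}\Pr[F_k]$.
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_k$ for which $F_k$ holds, and fix a witness $S$. Then $|\Tr S-d|\le1$ and $\spn S\le L+2$. Since $k<N$, there is a unit matrix $\Delta$ with $x_i^\top\Delta x_i=0$ for all $i\le k$.

Let $u=u_{k+1}$. Every symmetric matrix $X$ satisfies
\[
\E(u^\top Xu)^2=\frac{2\|X\|_F^2+(\Tr X)^2}{d(d+2)},\qquad\E(u^\top Xu)^4\le81\bigl(\E(u^\top Xu)^2\bigr)^2 .
\]
The second bound follows from Gaussian hypercontractivity and the independence of length and direction. Apply the Paley--Zygmund inequality with $X=\Delta$, and Chebyshev's inequality with $X=S$. With probability at least an absolute constant $c$,
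\[
|u^\top\Delta u|\ge\frac1{2d}\qquad\text{and}\qquad|u^\top Su-1|\le\frac C{\sqrt d}.
\]

Fix such a direction. The matrix $S+a\Delta$ fits the new point exactly when $y_{k+1}=u^\top Su+a\,u^\top\Delta u$. The values $|a|\le d^{-3}$ correspond to an interval of values of $z_{k+1}$. It has length at least $d^{-7/2}$ and lies in $[-C-1,C+1]$. The density $\varphi$ is bounded below there by a positive constant, by \eqref{eq:score} and the convergence of $z_{k+1}$ in law to $\mathcal N(0,2)$. So $F_{k+1}$ has conditional probability at least $cd^{-7/2}\ge d^{-4}$.
\end{proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:most} and Lemma~\ref{lem:add},
\[
p(m,d)\ge\Pr[F_m]\ge d^{-4(m-n')}\Pr[F_{n'}]\ge e^{-NJ(m/N)-O(\Err)},
\]
since $m-n'=O(\delta N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Lemma~\ref{lem:decompose}, Proposition~\ref{prop:heads} with $T'_U=T_U$, and Lemma~\ref{lem:free}. For $0\le t\le\log(1/\delta)$, we get
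\[
p(m,d)\le2e^{-2N}+e^{N\Lambda(t)-tm+O(\Err)} .
\]
Optimize over $t$ using \eqref{eq:truncate}.
\end{proof}

Corollary~\ref{cor:ends} follows from these two theorems and the values of $J$ given in Lemma~\ref{lem:rate}.

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Constants in this proof may depend on $\gamma$ and $\eps$. Let $t>0$ be the unique solution of $\Lambda'(t)=\gamma$. Then $J(\gamma)=\gamma t-\Lambda(t)$, and the angle in Definition~\ref{def:Lambda} is $\psi_\gamma$.

We use the large deviation principle of Ben Arous and Guionnet, in the form of \cite[Theorem 2.6.1 and Lemma 2.6.2]{AGZ10}. It applies to continuous potentials of quadratic growth, such as $V$. It states that under $\Pr_t$, the spectral distribution of $G/\sqrt d$ satisfies a large deviation principle at speed $d^2$. The rate function is good, and it vanishes only at the measure that satisfies the equilibrium conditions. By Lemma~\ref{lem:equilibrium}, this measure is $\mu_t$.

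With the norm bound of Lemma~\ref{lem:cone}, it follows that $\|G_+\|_F/d$ converges in probability to $\sigma_*=(\int x_+^2\,d\mu_t)^{1/2}>0$. By \eqref{eq:concentration}, any fixed deviation from this limit has probability at most $e^{-cd^2}$. Put $B_*=G_+/\|G_+\|_F$. Except with $\Pr_t$-probability $e^{-cd^2}$, we then have $\|G_+\|_F\ge\sigma_*d/2$, and the spectral distribution of $\sqrt d\,B_*$ is within $\eps/4$ of $\nu_\gamma$.

Let $T'_U$ consist of those $B\in T_U$ for which the spectral distribution of $\sqrt d\,B$ is at distance at least $\eps/2$ from $\nu_\gamma$. On the event above, the Hoffman--Wielandt inequality gives $\|B-B_*\|_F\ge\eps/4$ for every $B\in T'_U$. Hence
\[
\ip GB\le\ip{G_+}B\le(1-\eps^2/32)\,\|G_+\|_F .
\]
It follows that, uniformly over $U$ with $T'_U\neq\emptyset$,
\[
\frac{\Phi_{T'_U}(t)}{\Phi(t)}=\E_t\exp\Bigl(\xi\bigl(w_{T'_U}(G)^2-\|G_+\|_F^2\bigr)\Bigr)\le e^{-cd^2}.
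\]

If a fit violates the conclusion of the theorem, then the matrix $B$ given by Lemma~\ref{lem:decompose} lies in $T'_U$. By Proposition~\ref{prop:heads} and Lemma~\ref{lem:free}, such a fit exists with probability at most
\[
2e^{-2N}+e^{-NJ(\gamma)-cd^2+o(d^2)} .
\]
By Theorem~\ref{thm:lower} and the continuity of $J$, we have $p(m,d)\ge e^{-NJ(\gamma)-o(d^2)}$. Dividing the two bounds proves the theorem.
\end{proof}

\appendix

\section{Deferred Details for the Rate Function}\label{app:rate}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Put $k=\kappa'/\kappa$, which is positive on $(0,\pi)$. Definition~\ref{def:Lambda} gives
\[
\frac{dt}{d\psi}=-\frac{k(\psi)+k(\pi-\psi)}2,\qquad1-\Lambda'(t)=\frac{k(\psi)}{k(\psi)+k(\pi-\psi)}\in(0,1).
\]
In particular, $\Lambda$ is analytic. Direct differentiation gives $k(\pi/2)=\pi/2$ and $k'(\pi/2)=4-\pi^2/4$. Therefore
\[
\Lambda(0)=0,\qquad\Lambda'(0)=\frac12,\qquad\Lambda''(0)=\frac{k'(\pi/2)}{2k(\pi/2)^2}=\frac{16-\pi^2}{2\pi^2}.
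\]

Near $\psi=0$, the functions $\kappa(\psi)$ and $\psi^3\kappa(\pi-\psi)$ extend to positive analytic functions, and the first is even. Hence $k(\psi)=O(\psi)$, the function $\psi k(\pi-\psi)$ is analytic with value $3$ at zero, and $e^{2t}$ has order $\psi^{-3}$. It follows that
\[
1-\Lambda'(t)=O(\psi^2)=O(e^{-4t/3}).
\]
It also follows that $\Lambda'$ is a smooth function of $\psi\in[0,\pi/2]$, and that $|dt/d\psi|$ is bounded below. So $\Lambda''$ is bounded.

By Lemma~\ref{lem:free}, whose proof does not use the present lemma, $\Lambda$ is a pointwise limit of the convex functions $N^{-1}\log\Phi$. It is analytic and not affine, so it is strictly convex.

Now consider $J(\gamma)=\sup_{t\ge0}\{\gamma t-\Lambda(t)\}$. It is nondecreasing. It is positive for $\gamma>1/2$, because $\Lambda(0)=0$ and $\Lambda'(0)=1/2$. For $\gamma\le1$, restricting the supremum to $t\le t_0$ lowers it by at most
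\[
\int_{t_0}^\infty(1-\Lambda'(t))\,dt\le Ce^{-4t_0/3}.
\]
This proves \eqref{eq:truncate}. It also shows that $J$ is a uniform limit of continuous functions on $[1/2,1]$.

From \eqref{eq:J} we get $J(1)=-\frac12\log\kappa(0+)=\frac12\log3$. Finally, expanding the Legendre transform at $\gamma=1/2$ gives
\[
J\bigl(\tfrac12+h\bigr)=\frac{h^2}{2\Lambda''(0)}+O(h^3)=\frac{\pi^2h^2}{16-\pi^2}+O(h^3).\qedhere
\]
\end{proof}

\end{document}
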